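# A Criterion for a Deep ReLU Network to Be Uniquely Sparsest, and Exact Architecture Recovery by Variational Bayes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive spike-and-slab variational inference predicts well when the data come from a sparse ReLU teacher network. We ask whether it finds the teacher itself. We show that a ReLU network is the unique sparsest one computing its function, up to relabeling and rescaling of units, if its nonzero parameters are algebraically independent and more than 31/32 of its activation patterns occur nondegenerately. The competing layered networks may have any depth, widths and weights. The conditions hold with high probability for wide random teachers of any depth with logarithmic degrees and small biases, provided there are enough inputs and each hidden layer is at least $2+\varepsilon$ times as wide as all later ones together. For any fixed teacher meeting the conditions, the penalized ELBO with a suitable sparsity penalty recovers the depth, the widths and every edge with probability tending to one. The number of inputs may grow superpolynomially. Some condition is necessary: for an open set of locally identifiable teachers with $m$ units, the same procedure generically selects only $O(\sqrt m)$ units.

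## 1 Introduction

Sparse deep neural networks (DNNs) are cheap to store and to evaluate, and their connections are often read as a description of the mechanism behind the data. Their predictive accuracy is well understood. Sparse least squares [1], spike-and-slab posteriors [2] and variational approximations [3–5] all attain nearly minimax rates.

Much less is known about the network that these methods select. Bai, Song and Cheng [4] choose width and sparsity by a penalized Evidence Lower Bound (ELBO). In their teacher-student simulation, the selected width and number of edges are close to the teacher's. They point out that their theory does not imply this, since it only excludes networks that are far too large.

The obstacle is not statistical. A sparsity penalty favors the smallest network computing the regression function, so recovering the teacher requires an *exact* lower bound on network size. One must show that no other wiring saves even a single edge. The competitors cannot be assumed generic, because a small network may rely on exact cancellations and may use one unit for different purposes in different parts of the input space.

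In this paper, we prove such a bound and derive its statistical consequences.

1. **Uniqueness (Theorem 4.1).** A generic ReLU network in which more than 31/32 of the activation patterns are regular, as defined in Section 4, has strictly fewer units and strictly fewer nonzero parameters than every inequivalent layered network computing the same function.
2. **Recovery (Theorem 5.2).** For a fixed teacher of this kind and a penalty satisfying $\log(np)\ll\lambda_s=n^{o(1)}$, the procedure of [4] recovers the entire wiring. It also finds the depth within any finite candidate set containing it, and converges in supremum norm without clipping. The exact posterior does the same.
3. **Scope (Theorem 6.1 and Proposition 6.1).** The conditions hold with high probability for random pyramidal teachers with small biases. Local identifiability alone does not suffice for recovery.

The first result combines two counts. Counting affine pieces bounds the number of units from below. Counting algebraically independent coefficients bounds the number of parameters *minus* the number of units. The teacher attains both bounds, and the main work is the case of equality.

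Our statistical results keep the teacher fixed and do not quantify how the required sample size depends on it. As in [4], they concern the global optimum of the ELBO.

### 1.1 Related work

The results in [1–6] concern prediction. The closest statistical work is by Sun, Song and Liang [7], who prove consistent structure selection under an identifiability assumption (their Condition B.1). It requires that posterior draws with nearly the true distribution have the true structure. Here we prove a statement of that kind from explicit conditions on the teacher.

For tanh-type activations, identifiability across architectures follows by analytic continuation [8, 9], a tool that ReLU does not offer. Identifiability results for deep ReLU networks include [10–14]. To our knowledge, they fix the competitor's architecture or impose genericity or geometric conditions on it, and so do not determine the sparsest representation. Minimal representations with one hidden layer are studied in [15].

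Several of our tools are classical. The bound $2^m$ on the number of pieces appears in [16], and transcendence-degree bounds go back to Motzkin and Belaga (see [17]). Lemma 6.1 adapts the sign-symmetry argument of Wendel [18] and Cover [19]. Proposition 6.1 adapts the packing of spline knots in [20].

### 1.2 Notations

We write $\sigma(x)=\max(x,0)$ and $\Lambda=\log(np)$. The norm $\|f\|_\infty$ is taken over $[-1,1]^p$. Positive constants $c,C$ may change between lines. In the statistical results they may depend on the teacher and on the fixed hyperparameters, but not on $n$, $p$ or $\lambda_s$.

## 2 Regression With a Sparse Bayesian Network

We observe
$$Y_i=f_0(X_i)+\epsilon_i,\qquad i=1,\dots,n,$$
with independent $X_i\sim\mathcal U([-1,1]^p)$ and $\epsilon_i\sim\mathcal N(0,1)$. Another known noise variance would only change constants. The function $f_0$ is fixed and nonconstant. It depends on at most $p_0$ coordinates, which the procedure does not know, while $p=p_n\ge p_0$ may grow.

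### 2.1 ReLU networks

A network $\theta$ of depth $L$ has an input layer $V_0$, hidden layers $V_1,\dots,V_{L-1}$ of widths $p_1,\dots,p_{L-1}$, and one linear output unit. A unit $u$ in layer $\ell$ has pre-activation
$$z_u=\sum_{t\in V_{\ell-1}}w_{tu}y_t+b_u,$$
where $y_t=x_t$ for inputs and $y_t=\sigma(z_t)$ for hidden units. The output is $f_\theta$.

The *wiring* of $\theta$ is the set of positions of its nonzero weights and biases. Its size is $s(\theta)$, and $m(\theta)$ is the number of hidden units. A network is *trim* if every hidden unit lies on a path of nonzero weights from an input to the output.

Three operations preserve $f_\theta$:

- relabeling the units of a hidden layer;
- multiplying a hidden unit's incoming weights and bias by $c>0$, and its outgoing weights by $1/c$;
- adding or deleting isolated hidden units, that is, units with no nonzero parameter attached.

Networks related by these operations are *equivalent*.

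### 2.2 The spike-and-slab prior

We use the adaptive prior of [4], and also let $L$ be uniform on a fixed finite set $\mathcal L$. The case treated in [4] is that of a singleton $\mathcal L$.

All hidden layers have width $12pN$, where $N$ has a fixed zero-truncated Poisson law. Given $(L,N)$, let $H$ be the number of parameter positions. The sparsity has prior $\pi(s)\propto e^{-\lambda_s s}$ on $\{0,\dots,H\}$, and the wiring is uniform among those of size $s$. The included parameters are independent draws from the slab, which is $\mathcal N(0,\sigma_0^2)$ or $\mathcal U([-B_0,B_0])$.

## 3 Variational Approximation

A member of the variational family $\mathcal Q$ fixes $L$, $N$ and one wiring. It gives the included parameters independent normal laws, or independent uniform laws on subintervals of $[-B_0,B_0]$, according to the slab. Put
$$l_n(\theta)=\frac12\sum_{i=1}^n\big[(Y_i-f_\theta(X_i))^2-\epsilon_i^2\big],\qquad 
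J(q)=\mathrm{KL}(q\|\pi)+\int l_n\,dq .$$
Up to a term free of $q$, $J$ is the negative penalized ELBO. We let $\widehat q\in\mathcal Q$ be any measurable choice with $J(\widehat q)\le\inf_{\mathcal Q}J+\log n$, and call its wiring the *selected wiring*. The exact posterior minimizes $J$ over all probability measures.

The squared Hellinger distance to the truth is
$$d^2(\theta)=\mathbb E_X\big[1-e^{-(f_\theta(X)-f_0(X))^2/8}\big].$$

## 4 Uniqueness of the Sparsest Network

Fix a network $\theta$ with $m$ hidden units and $s$ nonzero parameters. A *pattern* is a vector $a\in\{0,1\}^m$, and unit $u$ is *active* if $a_u=1$.

Replace the ReLU at each unit $u$ by multiplication by $a_u$. The pre-activations and the output become affine functions of $x$, denoted by $z_u^a$ and $F^a$. Let $o_u^a$ be the sum of the products of weights along all paths from $u$ to the output whose intermediate units are active. We call $a$ *regular* if:

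- **(R1)** some $x_a\in(-1,1)^p$ satisfies $(2a_u-1)z_u^a(x_a)>0$ for every hidden $u$;
- **(R2)** within each hidden layer, the gradients $\nabla z_u^a$ are linearly independent;
- **(R3)** $o_u^a\ne0$ for every hidden $u$.

By induction over layers, (R1) says that the network has pattern $a$ near $x_a$, so that $f_\theta=F^a$ there. We impose two conditions.

**Condition 4.1 (generic).** The nonzero parameters of $\theta$ are algebraically independent over $\mathbb Q$.

**Condition 4.2 (rich).** More than $\frac{31}{32}2^m$ patterns are regular.

On a given wiring, Condition 4.1 excludes a Lebesgue null set, and Condition 4.2 defines an open set. The latter can be checked by finitely many linear programs and rank computations, and it implies that $\theta$ is trim. Neither condition is affected by adding unused inputs.

In the next two lemmas, $\theta$ satisfies both conditions. The competitor $\theta'$ is any network with $f_{\theta'}=f_\theta$ near $x_a$ for every regular $a$.

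**Lemma 4.1.** *We have $m(\theta')\ge m$, with equality only if $\theta'$ is equivalent to $\theta$.*

The inequality comes from counting pieces. For equality, observe that switching a first-layer unit of $\theta'$ changes the output by a multiple of that unit's pre-activation. Modulo this affine function, at most $2^{m-1}$ pieces remain. We show that only the teacher's own pre-activations can merge so many pieces, and then repeat the argument layer by layer.

Lemma 4.1 leaves open the possibility of saving edges by adding units. The next lemma excludes it.

**Lemma 4.2.** *If $\theta'$ is trim, then $s(\theta')-m(\theta')\ge s-m$.*

Together they give the main theorem.

**Theorem 4.1.** *Let $\theta$ satisfy Conditions 4.1 and 4.2. Let $\theta'$ be a network of any depth, widths and real weights with $f_{\theta'}=f_\theta$ on $[-1,1]^p$. Then either $\theta'$ is equivalent to $\theta$, or*
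$$m(\theta')>m(\theta)\quad\text{and}\quad s(\theta')>s(\theta).$$

In particular, no pruning, rewiring or change of depth can remove a single parameter from such a network while preserving its function.

## 5 Adaptive Architecture Recovery

We assume the following about the penalty.

**Condition 5.1.** $\lambda_s/\log(np)\to\infty$ and $\lambda_s=n^{o(1)}$.

For example, $\lambda_s=\log^2(np)$ works whenever $\log p=n^{o(1)}$. For polynomial $p$, this choice lies in the range permitted in [4].

Suppose that some network with depth in $\mathcal L$ computes $f_0$. Among such networks, call those with the fewest nonzero parameters the *sparsest representations*. Under the uniform slab, we assume throughout that one of them has all its parameters in $(-B_0,B_0)$.

**Theorem 5.1.** *Under Condition 5.1, with probability tending to one, the selected wiring is the wiring of a sparsest representation of $f_0$. The exact posterior probability of these wirings tends to one in probability.*

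Theorem 4.1 identifies this limit. Let $\operatorname{dist}(\theta,\theta_0)$ be the infimum of $\|\widetilde\theta-\theta_0\|_2$ over networks $\widetilde\theta$ that are equivalent to $\theta$ and have the wiring of $\theta_0$. It is infinite if there is no such network.

**Theorem 5.2.** *Let $f_0=f_{\theta_0}$, where the fixed teacher $\theta_0$ satisfies Conditions 4.1 and 4.2 and has depth in $\mathcal L$. Assume Condition 5.1.*

*(i) With probability tending to one, the selected network has the teacher's depth. After isolated units are deleted and hidden units are relabeled, it has exactly the teacher's wiring.*

*(ii) For every $M_n\to\infty$,*
$$\widehat q\left(\operatorname{dist}^2(\theta,\theta_0)+\|f_\theta-f_0\|_\infty^2>M_n\frac{\log(np)}n\right)\to0$$
*in probability.*

*Statement (ii) also holds for the exact posterior, which therefore concentrates on the teacher's wiring.*

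Part (i) includes recovery of each layer's width and of the set of relevant inputs. Part (ii) implies $L_2$ convergence. For these teachers, the exclusion of irregular networks in [4, Section 7] is thus unnecessary.

## 6 Applications

We now give a class of teachers that are recovered and a class that are not.

### 6.1 Random sparse teachers

Condition 4.2 asks that nearly all patterns occur. For a random network, the probability that a pattern occurs has an exact expression.

**Lemma 6.1.** *Fix a wiring on $p_0$ inputs in which every hidden unit has a bias, and draw its parameters independently from symmetric densities. Let $B$ be an independent, uniformly random subset of the hidden units. For every pattern $a$,*
$$\mathbb P\big(\exists x\in\mathbb R^{p_0}:\ (2a_u-1)z^a_u(x)>0\ \ \forall u\big)
=\mathbb P\big((\nabla z_u^a)_{u\in B}\text{ is linearly independent}\big).$$

Independence holds almost surely if $B$ can be joined to the inputs by disjoint paths through active units. For a typical pattern, a quarter of each layer is active and outside $B$. These units must carry paths to half of all later units, which explains the constant 2 below.

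**Theorem 6.1.** *Fix $\varepsilon>0$ and any $L\ge2$. Suppose that $p_0\ge p_1$ and*
$$p_\ell\ge(2+\varepsilon)(p_{\ell+1}+\dots+p_{L-1}),\qquad 1\le\ell\le L-2. \tag{1}$$
*For $1\le\ell\le L-1$, include each edge from $V_{\ell-1}$ to $V_\ell$ independently with probability $\rho_\ell$, where $\rho_\ell p_\ell\ge15\log p_{\ell-1}$. Include all output edges and all hidden biases. Draw the parameters independently from a symmetric density, and multiply the biases by $\eta>0$.*

*For all sufficiently small $\eta$, depending on the preceding choices, Conditions 4.1 and 4.2 hold with probability at least $1-C_\varepsilon/p_{L-1}$. The constant $C_\varepsilon$ depends only on $\varepsilon$.*

Theorems 4.1 and 5.2 therefore apply to these teachers, whose connectivity ranges from logarithmic out-degree to full connection. Inequality (1) holds if successive widths shrink by a factor of at least $3+\varepsilon$. It also holds for the shape 784–300–100–1. It fails for equal widths, including the teacher simulated in [4].

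### 6.2 Teachers that are not recovered

One might expect recovery for almost every teacher that is locally identifiable, meaning that all nearby parameters on its wiring with the same function are rescalings. This is false.

Consider a teacher with one input, one first-layer unit without bias, and $r^2$ second-layer units:
$$f_0(x)=\sum_{j=1}^{r^2}v_j\,\sigma\big(w_j\sigma(w_0x)+b_j\big). \tag{2}$$
Let $w_0,w_j,v_j>0$, and let the knots $-b_j/(w_0w_j)$ be distinct points of $(0,1)$. These parameters form an open set. The teacher is locally identifiable, since $f_0$ determines its knots and slope jumps. It has $3r^2+1$ parameters and $r^2+1$ hidden units.

**Proposition 6.1.** *Let $r\ge9$, and let the teacher (2) satisfy Condition 4.1. Use the normal slab, with $3\in\mathcal L$ and Condition 5.1. With probability tending to one, the selected wiring has at most $2r^2+8r+3$ parameters and at most $8r+3$ nonisolated hidden units.*

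Thus the procedure can miss both the sparsity and the width even when it is given the correct depth.

## 7 Summary

We gave explicit conditions under which a deep ReLU network is the unique sparsest representation of its function. Under them, adaptive spike-and-slab inference recovers a fixed teacher edge by edge, while local identifiability alone is insufficient. Two questions remain open: whether typical teachers of equal width are uniquely sparsest, and whether a sample size polynomial in the teacher's size suffices for recovery.

## Appendix A: Technical Details

### A.1 Proof of Lemma 4.1

Primes refer to $\theta'$, whose units count as active when their pre-activation is strictly positive.

For each regular $a$, choose an open neighborhood $U_a$ of $x_a$ on which the inequalities in (R1) hold and $f_{\theta'}=f_\theta$. Some pattern $a'$ of $\theta'$ occurs on a subset of $U_a$ of positive measure. Fix one. Affine functions that agree on such a set are equal, so
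$$F'^{\,a'}=F^a. \tag{3}$$

For any hidden layer $\ell$, we can expand
$$F^a=\sum_{u\in V_\ell}a_u\,o_u^a\,z_u^a+o_0^a, \tag{4}$$
where the constant $o_0^a$ collects the contributions of biases in later layers. The $z_u^a$ depend only on the states in earlier layers. The $o_u^a$ and $o_0^a$ depend only on the states in later layers, and they are integer polynomials in the nonzero parameters. The same expansion holds for $\theta'$.

Apply (4) at the first layer where two regular patterns differ. By (R2) and (R3), their functions $F^a$ are distinct. Hence $a\mapsto a'$ is injective by (3). It follows that $2^{m(\theta')}>2^{m-1}$, that is, $m(\theta')\ge m$.

To treat equality, fix $\ell$ and let $M=p_\ell+\dots+p_{L-1}$. A *prefix* $\alpha$ specifies the states in the layers before $\ell$. Call it *good* if more than $3/4$ of its $2^M$ extensions are regular. By Condition 4.2 and Markov's inequality,
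$$\text{more than }7/8\text{ of the prefixes are good.} \tag{5}$$
In particular, the empty prefix for $\ell=1$ is good.

**Lemma A.1.** *Let $\alpha$ be good, and let $h$ be a nonconstant affine function that is not a multiple of any $z_u^\alpha$, $u\in V_\ell$. Then the functions $F^a$, for regular extensions $a$ of $\alpha$, form more than $2^{M-1}$ classes modulo $\mathbb Rh$.*

*Proof.* Call a pair of distinct regular extensions $a,\tilde a$ a *collision* if $F^a-F^{\tilde a}\in\mathbb Rh$. It suffices to find $2^{M-2}$ extensions that include a member of every collision. After removing them, more than $2^{M-1}$ regular extensions remain, all in different classes.

We may assume that a collision exists. Its difference is nonzero, so by (4),
$$h=\sum_{u\in V_\ell}c_uz_u^\alpha+c_0 .$$
This expansion is unique by (R2). The assumptions on $h$ give a unit $u$ and another index $y\in V_\ell\cup\{0\}$ with $c_uc_y\ne0$.

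For a collision, let $\Delta_u$ and $\Delta_y$ be the coefficients of $F^a-F^{\tilde a}$ at these two indices in (4), viewed as polynomials in the parameters. Their values at $\theta$ are nonzero and have ratio $c_u/c_y$. Fix one collision, with polynomials $\Delta_u^*$ and $\Delta_y^*$. Every collision then satisfies
$$\Delta_u\Delta_y^*=\Delta_u^*\Delta_y \tag{6}$$
at $\theta$. By Condition 4.1, (6) is an identity of polynomials.

Suppose first that $\ell<L-1$. Every monomial of $\Delta_u^*$ contains a weight leaving $u$. Choose such a weight $w_{uv}$ that occurs in $\Delta_u^*$. It occurs in neither $\Delta_y$ nor $\Delta_y^*$, so by (6) it occurs in
$$\Delta_u=a_uo_u^a-\tilde a_uo_u^{\tilde a}$$
for every collision. Therefore $u$ and $v$ are both active in some member of every collision. Exactly $2^{M-2}$ extensions have both active.

Suppose next that $\ell=L-1$. Then $\Delta_0=0$, so $y$ is a unit. Writing $w_u,w_y$ for the output weights, we have $\Delta_u=(a_u-\tilde a_u)w_u$ and $\Delta_y=(a_y-\tilde a_y)w_y$. By (6), the product $(a_u-\tilde a_u)(a_y-\tilde a_y)\in\{\pm1\}$ is the same for all collisions. So the member in which $u$ is active always has the same state at $y$. This again describes $2^{M-2}$ extensions. ∎

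Now suppose that $m(\theta')=m$. We match the layers by induction. Assume that, after relabeling and rescaling $\theta'$, its layers before $\ell$ have the same units, incoming weights and biases as those of $\theta$. Then $\theta'$ has exactly $M$ further hidden units, so it has a hidden layer $V'_\ell$.

*Step 1: matching under one prefix.* Fix a good $\alpha$. If a regular $a$ extends $\alpha$, then so does $a'$. These $a'$ are distinct, and there are more than $2^{M-1}$ of them.

For $v\in V'_\ell$, put $h_v=z_v'^{\,\alpha}$. This function is not constant, since otherwise $a'_v$ would be fixed and only $2^{M-1}$ patterns would be available. By (4) for $\theta'$, the class of $F'^{\,a'}$ modulo $\mathbb Rh_v$ does not depend on $a'_v$. There are thus at most $2^{M-1}$ classes, and Lemma A.1 gives
$$h_v=c_vz^\alpha_{u(v)}\qquad\text{for some }u(v)\in V_\ell,\ c_v\ne0 .$$

The map $v\mapsto u(v)$ is injective. Otherwise the states of two units would both be determined by one $a_u$, again leaving at most $2^{M-1}$ patterns.

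Given $u\in V_\ell$, choose a regular extension with $a_u=1$. The coefficient of $z_u^\alpha$ in $F^a$ is nonzero. By (3) and (4), some $v$ with $u(v)=u$ is active in $a'$. Since $z_u^\alpha>0$ on $U_a$, this forces $c_v>0$. Hence $v\mapsto u(v)$ is a bijection and all $c_v$ are positive.

By (R2), the functions $1$ and $z_t^\alpha$, $t\in V_{\ell-1}$, are linearly independent. For $\ell=1$, read $z_t^\alpha=x_t$ and $\alpha_t=1$. Comparing coefficients yields
$$w'_{tv}=c_vw_{t,u(v)}\ \text{ whenever }\alpha_t=1,\qquad b'_v=c_vb_{u(v)}. \tag{7}$$
This completes the induction step when $\ell=1$.

*Step 2: the matching does not depend on the prefix.* Let $\ell\ge2$ and $v\in V'_\ell$. The unit $v$ has nonzero weights from at least two units $t_1,t_2$. Otherwise (5) would give a good prefix in which no parent of $v$ is active, making $h_v$ constant.

For any $t\in V_{\ell-1}$, (5) gives a good prefix in which $t_1,t_2,t$ are all active. By (7), the unit $u$ matched to $v$ under this prefix has nonzero weights from $t_1,t_2$, and
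$$w_{t_1u}/w_{t_2u}=w'_{t_1v}/w'_{t_2v}.$$
By Condition 4.1, at most one unit has this ratio. So neither $u$ nor $c=w'_{t_1v}/w_{t_1u}>0$ depends on $t$. By (7), all incoming weights and the bias of $v$ equal $c$ times those of $u$.

Different $v$ give different $u$, because under any good prefix the $h_v$ are pairwise nonproportional. Since $|V'_\ell|=|V_\ell|$, relabeling and rescaling now matches layer $\ell$.

*Step 3: the output.* Once all hidden layers are matched, $\theta'$ has no hidden units left. For each $u\in V_{L-1}$, take a regular pattern with $a_u=1$. Comparing coefficients in (3), using (R2), identifies the output weight of $u$ and the output bias. ∎

### A.2 Proof of Lemma 4.2

Identify the networks on the wiring of $\theta$ with points of $\mathbb R^s$. Let $\Phi$ be the map on $\mathbb R^s$ that lists the coefficients of $F^a$ for all patterns $a$ that are regular for $\theta$. Its components are integer polynomials.

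By Condition 4.1, a minor of the Jacobian $D\Phi$ that vanishes at $\theta$ vanishes identically. Hence $D\Phi$ has constant rank $k$ near $\theta$, and the fiber of $\Phi$ through $\theta$ is locally a manifold of dimension $s-k$.

A network in this fiber that is close to $\theta$ still has pattern $a$ near each $x_a$, so it agrees with $f_\theta$ there. By Lemma 4.1 it is equivalent to $\theta$. The fiber therefore lies locally in finitely many rescaling orbits, each of dimension $m$. It also contains the orbit of $\theta$. Thus
$$k=s-m,\qquad \ker D\Phi(\theta)=\text{the tangent space of the rescaling orbit}. \tag{8}$$

Polynomials with linearly independent differentials are algebraically independent. By (8) and Condition 4.1, the entries of $\Phi(\theta)$ include $s-m$ algebraically independent real numbers.

Now let $\theta'$ be trim. Moving from the first hidden layer to the last, rescale each unit so that one of its incoming weights equals $\pm1$. The field generated over $\mathbb Q$ by the resulting parameters has transcendence degree at most $s(\theta')-m(\theta')$. By (3), it contains all entries of $\Phi(\theta)$. ∎

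### A.3 Proof of Theorem 4.1

The claim about units is Lemma 4.1. For the claim about parameters, we first make $\theta'$ trim.

Hidden units that cannot be reached from an input have constant outputs. Delete them, and add their contributions to the biases of the remaining units. Each deleted edge creates at most one new bias. If any new bias is created, some deleted unit had a nonzero bias, which is removed without replacement. So the number of nonzero parameters strictly decreases unless all deleted units were isolated.

Next delete the hidden units from which the output cannot be reached. The same conclusion holds. The result is a trim network $\theta''$ with the same function, and Lemmas 4.1 and 4.2 give
$$s(\theta')\ge s(\theta'')\ge s+\big(m(\theta'')-m\big)\ge s .$$
If $s(\theta')=s$, then only isolated units were deleted and $m(\theta'')=m$. By Lemma 4.1, $\theta'$ is equivalent to $\theta$. ∎

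### A.4 Proofs of Theorems 5.1 and 5.2

Let $s^*$ be the size of a sparsest representation. For a wiring $\Gamma$ with depth in $\mathcal L$, let $\mathbb R^\Gamma$ be the space of parameters supported within $\Gamma$. Call a set $\mathcal S$ of networks *admissible* if:

- all its members have exactly $s^*$ nonzero parameters;
- it contains every sparsest representation;
- it is invariant under relabeling hidden units or irrelevant inputs, and under adding or deleting isolated units;
- it is open and semialgebraic in $\mathbb R^\Gamma$ whenever $|\Gamma|\le s^*$.

**Lemma A.2.** *Let $\mathcal S$ be admissible, and let $q$ be $\widehat q$ or the exact posterior. Under Condition 5.1, with probability tending to one,*
$$q(\mathcal S^c)\le C\Lambda/\lambda_s,\qquad \int_{\mathcal S}d^2\,dq\le C\Lambda/n .$$

*Proof.* We work on the event $\sum_i\epsilon_i^2\le2n$, whose probability tends to one.

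*Step 1: an upper bound for $J$.* Embed a sparsest representation, inside the support of the slab, using a fixed $N$. Let $q^*\in\mathcal Q$ be centered at it, with standard deviations $1/n$. Since $H\le Cp^2$, we have $\mathrm{KL}(q^*\|\pi)\le\lambda_ss^*+C\Lambda$. Also $\int\|f_\theta-f_0\|_\infty^2dq^*\le C/n^2$, so the Cauchy–Schwarz inequality gives $\int l_n\,dq^*\le C$. Consequently
$$J(q)\le\lambda_ss^*+C\Lambda. \tag{9}$$

*Step 2: a uniform likelihood bound.* With probability tending to one, every network $\theta$ with depth in $\mathcal L$ satisfies
$$l_n(\theta)\ge2nd^2(\theta)-C(s(\theta)+1)\Lambda-3n\,1\{\|\theta\|_\infty>n\}. \tag{10}$$
If $s(\theta)\ge n$ or $\|\theta\|_\infty>n$, this follows from $l_n\ge-n$ and $d^2\le1$.

Otherwise, put $s=s(\theta)$. At most $2s$ hidden units are nonisolated, so up to relabeling there are at most $e^{C(s+1)\Lambda}$ wirings. Because the depth is bounded, both $\|f_\theta\|_\infty$ and the Lipschitz constant of $\theta\mapsto f_\theta$ on a wiring are at most $n^C$. Rounding the parameters to a sufficiently fine grid of mesh $n^{-C'}$ changes $l_n$ and $nd^2$ by at most one. It leaves at most $e^{C(s+1)\Lambda}$ functions.

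For each fixed function, $\mathbb Ee^{-l_n/2}=(1-d^2)^n\le e^{-nd^2}$, and hence $\mathbb P(l_n<2nd^2-2x)\le e^{-x}$. A union bound over the grid and over $s$, with $x=C(s+1)\Lambda$, proves (10).

*Step 3: combining the bounds.* Under the uniform slab, write $\sigma_0=B_0$. Let
$$\varphi(\theta)=(\lambda_s-2)s(\theta)+\|\theta\|_2^2/(4\sigma_0^2).$$
For either slab, $\int e^\varphi d\pi\le\sum_{s\ge0}e^{-2s}2^{s/2}\le2$. The Donsker–Varadhan inequality gives $\mathrm{KL}(q\|\pi)\ge\int\varphi\,dq-\log2$.

For large $n$, the indicator term in (10) is at most $\|\theta\|_2^2/(8\sigma_0^2)$. Combining these facts with (9), we obtain
$$\int\Psi\,dq\le C\Lambda,\qquad 
\Psi(\theta)=\lambda'\big(s(\theta)-s^*\big)+\frac{\|\theta\|_2^2}{8\sigma_0^2}+2nd^2(\theta), \tag{11}$$
where $\lambda'=\lambda_s-C\Lambda\ge\lambda_s/2$.

*Step 4: separation.* Up to the invariances of $\mathcal S$, there are finitely many wirings $\Gamma$ with $|\Gamma|\le s^*$, and their number is bounded independently of $p$. For each, $f_\theta-f_0$ depends on at most $p_0+s^*$ coordinates. For $R\ge1$, put
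$$\delta_\Gamma(R)=\min\big\{\|f_\theta-f_0\|_\infty:\ \theta\in\mathbb R^\Gamma\setminus\mathcal S,\ \|\theta\|_2\le R\big\}.$$
The minimum is over a nonempty compact set containing no representation of $f_0$, so it is positive.

By the Tarski–Seidenberg theorem, $1/\delta_\Gamma$ is semialgebraic. A semialgebraic function of one variable is eventually bounded by a power of that variable [21, Section 2.6]. Since $\delta_\Gamma$ is nonincreasing, $\delta_\Gamma(R)\ge cR^{-C}$ for all $R\ge1$.

For these $\theta$, the function $f_\theta-f_0$ is $CR^C$-Lipschitz. Its modulus therefore exceeds $\delta_\Gamma(R)/2$ on a set of probability at least $cR^{-C}$. We conclude that
$$d^2(\theta)\ge cR^{-C}\quad\text{if }s(\theta)\le s^*,\ \theta\notin\mathcal S,\ \|\theta\|_2\le R. \tag{12}$$

We claim that $\Psi\ge\lambda'$ outside $\mathcal S$ for large $n$. This is immediate if $s(\theta)>s^*$, or if $\|\theta\|_2^2\ge8\sigma_0^2(s^*+1)\lambda'$. In the remaining case, (12) applies with $R=n^{o(1)}$ and gives
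$$2nd^2(\theta)\ge n^{1-o(1)}\ge(s^*+1)\lambda'.$$
This proves the claim. On $\mathcal S$ we have $\Psi\ge2nd^2\ge0$, so both assertions follow from (11). ∎

**Proof of Theorem 5.1.** Let $\mathcal S$ consist of all networks whose wiring is that of a sparsest representation. This set is admissible, so $q(\mathcal S)\to1$ in probability. Since $\widehat q$ charges a single wiring, $\widehat q(\mathcal S)>0$ implies the claim about the selected wiring. ∎

**Proof of Theorem 5.2.** By Theorem 4.1, every sparsest representation is equivalent to $\theta_0$. Part (i) follows from Theorem 5.1.

For (ii), take $\mathcal S=\{\operatorname{dist}(\theta,\theta_0)<\kappa\}$ with a small fixed $\kappa>0$. This set is admissible, again by Theorem 4.1.

Choose one nonzero incoming weight for each hidden unit of $\theta_0$. Let $\Sigma$ be the affine subspace of parameters on the teacher's wiring in which these weights keep their values in $\theta_0$. An infinitesimal rescaling that fixes all these weights is zero, by induction over layers. So by (8), $D\Phi(\theta_0)$ is injective along $\Sigma$.

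Each $\theta\in\mathcal S$ is equivalent to some $\widetilde\theta\in\Sigma$ within $C\kappa$ of $\theta_0$. If $\kappa$ is small, then $\|f_\theta-f_0\|_\infty\le1$, and $\widetilde\theta$ has pattern $a$ on a fixed ball around each $x_a$ in the teacher's input coordinates. Therefore
$$d^2(\theta)\ge c\,\mathbb E_X(f_\theta-f_0)^2\ge c\|\Phi(\widetilde\theta)-\Phi(\theta_0)\|_2^2\ge c\operatorname{dist}^2(\theta,\theta_0)\ge c\|f_\theta-f_0\|_\infty^2 .$$
Lemma A.2 and Markov's inequality complete the proof. ∎

### A.5 Proofs of Lemma 6.1 and Theorem 6.1

**Proof of Lemma 6.1.** For $e\in\{\pm1\}^m$, replace $w_{tu}$ by $e_te_uw_{tu}$ and $b_u$ by $e_ub_u$, where $e=1$ at inputs and at the output. This preserves the law of the parameters and replaces $z_u^a$ by $e_uz_u^a$. Averaging over $e$ shows that the left side of the lemma equals $2^{-m}\mathbb EK$, where $K$ is the number of strict sign vectors taken by $(z_u^a)_u$.

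Zaslavsky's theorem [22], in Whitney's form, says that an arrangement of affine hyperplanes has
$$\sum_B(-1)^{|B|-\operatorname{rank}B}$$
regions, where the sum is over subfamilies with nonempty intersection, including the empty subfamily.

Given the weights, the constant terms of the $z_u^a$ are a unitriangular linear transform of the biases, so they have a joint density. Almost surely, the equations $z_u^a=0$, $u\in B$, are therefore solvable exactly when their gradients are independent. A unit with zero gradient is almost surely a nonzero constant and contributes no hyperplane. Hence $K$ is the number of subsets $B$ with independent gradients. ∎

**Proof of Theorem 6.1.** Condition 4.1 holds almost surely. For Condition 4.2, first take $\eta=1$ and allow $x_a\in\mathbb R^{p_0}$ in (R1). Draw a uniform pattern $a$ and a uniform subset $B$, independently of each other and of the network.

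Call a set of hidden units *linked* if it is joined to the inputs by vertex-disjoint paths whose interior units are active. The gradients of a linked set are almost surely independent. Indeed, setting the weights on those paths to one and all others to zero makes them distinct coordinate vectors, so one of their minors is a nonzero polynomial.

We use a standard matching bound. Consider a random bipartite graph with $k\ge2$ vertices on each side and edge probability $\rho\ge6(\log k)/k$. By Hall's theorem, if it has no perfect matching, then some sets of sizes $j$ and $k-j+1$ on opposite sides have no edge between them. This has probability at most
$$2\sum_{j\ge1}k^{2j}e^{-\rho jk/2}\le4/k. \tag{13}$$
Adding dummy vertices gives the same bound for matching a smaller side into the side of size $k$.

For $1\le\ell\le L-2$, let $A_\ell$ be the set of active units in $V_\ell$, and let $B_{>\ell}$ be the part of $B$ in later layers. Then $|A_\ell|$ and $|A_\ell\setminus B|$ are binomial with means $p_\ell/2$ and $p_\ell/4$. By (1), $|B_{>\ell}|$ is binomial with mean at most $p_\ell/(4+2\varepsilon)$. Hoeffding's inequality shows that, except with probability $Ce^{-c_\varepsilon p_\ell}$,
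$$|A_\ell\setminus B|\ge\max\{p_\ell/5,\ |B_{>\ell}|\},\qquad |A_\ell|\ge p_{\ell+1}. \tag{14}$$
Put $A_0=V_0$, and condition on $(a,B)$ satisfying (14) for every $\ell$.

*(R1).* Start with $T_{L-1}=B\cap V_{L-1}$. For $\ell=L-1,\dots,1$, match $T_\ell$ into $A_{\ell-1}\setminus B$. Let $T_{\ell-1}$ consist of the matched units together with $B\cap V_{\ell-1}$.

The target set is at least as large as $T_\ell$, by (14) and $p_0\ge p_1$. Its size $k$ satisfies $k\ge p_{\ell-1}/5$ and $k\ge2p_\ell/5$, so $\rho_\ell k\ge6\log k$. The set $T_\ell$ is independent of the edges entering layer $\ell$. By (13), this step fails with probability at most $20/p_{\ell-1}$. If all steps succeed, $B$ is linked. Lemma 6.1, averaged over the wiring and over $a$, then bounds the probability that (R1) fails by the probability that $B$ is not linked.

*(R2).* Match each whole layer $V_\ell$ into $A_{\ell-1}$, with the same failure bound. Composing these matchings shows that every layer is linked.

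*(R3).* For $2\le\ell\le L-1$, the unconditional probability that some unit of $V_{\ell-1}$ has no active child is at most
$$p_{\ell-1}(1-\rho_\ell/2)^{p_\ell}\le1/p_{\ell-1}.$$
If this happens in no layer, then every $o_u^a$ is a nonzero polynomial, and so is almost surely nonzero.

The hidden widths decrease at least geometrically. Summing all failure probabilities, the expected fraction of irregular patterns is at most $C_\varepsilon/p_{L-1}$, uniformly in $L$. By Markov's inequality, this fraction is below $1/32$ except with probability $32C_\varepsilon/p_{L-1}$.

Finally, multiplying the biases by $\eta$ replaces $z_u^a(x)$ by $\eta z_u^a(x/\eta)$. It preserves (R2) and (R3), and moves each $x_a$ to $\eta x_a$. There are finitely many patterns, so the probability that all these points can be taken in the open cube tends to one as $\eta\to0$. Enlarging $C_\varepsilon$ completes the proof. ∎

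### A.6 Proof of Proposition 6.1

Sort the knots into $r$ consecutive blocks of $r$ knots each, and write
$$f_0(x)=\sum_{i,j=1}^rc_{ij}\,\sigma(x-t_{ij}),\qquad c_{ij}>0 .$$
Choose disjoint closed intervals $I_1<\dots<I_r$ in $(0,1)$, where $I_i$ contains block $i$ in its interior. Call their $2r$ endpoints *nodes*.

For each $j$, let $g_j$ be the continuous function that equals $(-1)^{i+1}c_{ij}(x-t_{ij})$ on $I_i$, is affine between consecutive intervals, and is constant beyond the outermost nodes. Because the signs alternate, $g_j$ has the same strict sign at both ends of each gap. Its only zeros are therefore the $t_{ij}$, and the slope of $\sigma(g_j)$ jumps by $c_{ij}$ at $t_{ij}$.

It follows that $g_0=f_0-\sum_{j=1}^r\sigma(g_j)$ has knots only at the nodes, and it vanishes to the left of the first node. Each of $g_0,\dots,g_r$ is thus a constant plus a linear combination of the $2r$ functions $\sigma(x-\text{node})$. For a large constant $A$,
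$$f_0=\sum_{j=1}^r\sigma(g_j)+\sigma(g_0+A)-A\qquad\text{on }[-1,1].$$
This is a network of depth 3 with at most
$$4r+(r+1)(2r+1)+(r+2)=2r^2+8r+3$$
nonzero parameters.

Let $\theta'$ be a sparsest representation with its isolated units deleted. Then $s(\theta')\le2r^2+8r+3$, and $\theta'$ is trim by the argument in A.3.

The differences between consecutive affine pieces of $f_0$ have coefficients $v_jw_jw_0$ and $v_jb_j$. By Condition 4.1, these $2r^2$ numbers are algebraically independent. Every affine piece of $f_0$ is the output of $\theta'$ under some pattern, so the field argument at the end of A.2 gives $s(\theta')-m(\theta')\ge2r^2$. Hence $m(\theta')\le8r+3$, and Theorem 5.1 completes the proof. ∎
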